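\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Spp}{\mathbb S_{++}^n}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{BFGS with Exact Line Search: Least Multistep Q-Orders,\\ Attained from Almost Every Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BFGS with exact line search converges superlinearly, yet recent work exhibits a smooth strongly convex objective with one carefully tuned planar run of Q-order one. This leaves open whether such behavior can be typical, and how many consecutive steps can be slow. In every dimension $n\ge2$ we construct a $C^\infty$ strongly convex objective on which almost every run has $(n-1)$-step Q-order one. Along these runs, $n-1$ out of every $n$ error ratios tend to zero more slowly than any function of the error prescribed in advance. The number $n-1$ is optimal. For $C^3$ objectives we determine the least $m$-step Q-order for every $m$. It is the integer $N_m$ given by $N_0=\dots=N_{n-1}=1$ and $N_m=N_{m-1}+N_{m-n}$, and on one objective almost every run attains all these values at once. In the plane we also settle the $C^\infty$ case, where the least $m$-step order for $m\ge2$ is the $m$th power of the golden ratio.
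\end{abstract}

\section{Introduction}

The local speed of BFGS with exact line search is described by inequalities between the errors $e_k=\|x_k-x^\star\|$. Near a nondegenerate minimizer in $\R^n$, convergence is superlinear \citep{powell71,dixon72} and $n$-step quadratic \citep{burmeister73}. \citet{schuller74}, \citet{ritter80} and \citet{powell84} study sharper estimates, some of which need conditions on the search directions. \citet{xu26} show that one of these, $e_{k+3}=O(e_{k+2}e_k)$ in $\R^3$, can fail without such conditions. Powell asked for the least Q-order on infinitely differentiable uniformly convex objectives, and \citet{yuan84} gave $C^2$ examples of order $1+1/N$. \citet{liu26} and \citet[Theorem~1]{miao26} prove that order exactly one occurs on a $C^\infty$ strongly convex objective in every dimension $n\ge2$.

Both attainment proofs prescribe a single planar orbit and interpolate an objective through it. They give no information about other starting data. Their slow steps are also isolated, since a planar run converges two-step quadratically. We construct objectives on which almost all runs are slow, and we determine how slow a block of $m$ steps can be (Table~\ref{tab:intro}). There are three contributions.

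\begin{table}[t]
\centering\small
\caption{Known examples of least Q-order for exact-line-search BFGS.}
\label{tab:intro}
\begin{tabular}{@{}lcccc@{}}
\toprule
Work & \shortstack{Order one on a\\$C^\infty$ objective} & \shortstack{Almost every\\start} & \shortstack{$n-1$ slow steps\\in a row, $n\ge3$} & \shortstack{All $m$-step\\orders ($C^3$)}\\
\midrule
\citet{yuan84} & --- & --- & --- & ---\\
\citet{liu26} & $\checkmark$ & --- & --- & ---\\
\citet{miao26} & $\checkmark$ & --- & --- & ---\\
This paper & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{(i) Order one over $n-1$ steps, from almost every start.}
On one $C^\infty$ objective, with Hessian uniformly close to the identity, almost every run is infinite and has $(n-1)$-step Q-order one. The distribution of the initial data may be prescribed arbitrarily. No run has $n$-step order below two.

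\textbf{(ii) The least $m$-step order for all $m$ and $n$.}
On $C^3$ objectives, every run converging to a nondegenerate minimizer satisfies $e_{k+m}=o(e_k^{N_m})$. Neither the exponent nor the $o(\cdot)$ can be improved, even for almost every run.

\textbf{(iii) The complete smooth answer in the plane.}
For $n=2$ and $m\ge2$, a fourth derivative raises the least $m$-step order from a Fibonacci number to a power of the golden ratio. So $C^3$ cannot in general be replaced by $C^4$ in (ii).

\section{Problem Formulation and Preliminaries}

\subsection{Assumptions and exact algorithm}
Let $n\ge2$, and let $\Spp$ be the cone of symmetric positive definite matrices. A run on an objective $F$ starts from a pair $\iota=(x_1,B_1)\in\mathcal I:=\R^n\times\Spp$. With $g_k=\nabla F(x_k)$ and $H_k=B_k^{-1}$, the point $x_{k+1}$ is a global minimizer of $F$ on the line $x_k+\R H_kg_k$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We use the inverse form of the BFGS update,
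\begin{equation}\label{eq:update}
H_{k+1}=V_kH_kV_k^\top+\frac{s_ks_k^\top}{s_k^\top y_k},
\qquad V_k=I-\frac{s_ky_k^\top}{s_k^\top y_k}.
\end{equation}
The run stops if $g_k=0$. Exact line search gives $s_k^\top g_{k+1}=0$. The method is invariant under affine changes of variables, and \eqref{eq:update} is unchanged when $s_k$ and $y_k$ are multiplied by the same nonzero scalar. We write $\gamma_k=\|g_k\|$.

For $3\le r\le\infty$, a run is \emph{admissible of class $C^r$} if $F\in C^r(\R^n)$, the run is infinite with all $s_k^\top y_k>0$, and it converges to a point $x^\star$ with $\nabla F(x^\star)=0$ and $\nabla^2F(x^\star)\succ0$. For $r=\infty$ these are the infinite runs considered by \citet{miao26}. The word \emph{admissible} alone refers to $r=3$.

\subsection{Multistep Q-orders and their attainment}
The $m$-step Q-order of an admissible run is
\[
q_m=\sup\{p>0:\ e_{k+m}=O(e_k^p)\}=\liminf_{k\to\infty}\frac{\log e_{k+m}}{\log e_k}.
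\]
Let $\rho^{(r)}_{n,m}$ be its infimum over admissible runs of class $C^r$ in $\R^n$. The theorem of \citet{liu26} and \citet{miao26} states that $\rho^{(\infty)}_{n,1}=1$ and that some run attains this value. Define
\[
N_0=\dots=N_{n-1}=1,\qquad N_m=N_{m-1}+N_{m-n}\quad(m\ge n).
\]

\begin{theorem}[Least multistep orders and almost-everywhere attainment]\label{thm:main}
Let $n\ge2$.
\begin{itemize}
\item[(a)] Every admissible run satisfies $e_{k+m}=o(e_k^{N_m})$ for each $m\ge1$.
\end{itemize}
Let $\mu$ be a $\sigma$-finite Borel measure on $\mathcal I$, let $0<\delta<1$, and let $\omega:(0,\infty)\to(0,\infty)$ be continuous with $\omega(t)\to0$ as $t\downarrow0$. Each of the following holds for some objective $F$ with
\begin{equation}\label{eq:global}
\sup_x\|\nabla^2F(x)-I\|<\delta,\qquad F(x)=\tfrac12\|x\|^2\quad\text{for }\|x\|\ge\delta.
\end{equation}
\begin{itemize}
\item[(b)] $F\in C^\infty(\R^n)$. For $\mu$-almost every initial pair, the run is admissible and there is an index $k_0$ such that
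\[
e_{k+m}>\omega(e_k)\,e_k\qquad\text{for }1\le m\le n-1\text{ and }k=k_0,\ k_0+n,\ k_0+2n,\dots
\]
\item[(c)] $F\in C^3(\R^n)$, and $F$ is $C^\infty$ away from its minimizer. For $\mu$-almost every initial pair, the run is admissible and, for every $M$, infinitely many $k$ satisfy
\[
e_{k+m}>\omega(e_k)\,e_k^{N_m}\qquad\text{for all }1\le m\le M.
\]
\end{itemize}
Consequently $\rho^{(\infty)}_{n,m}=1$ if and only if $m\le n-1$, and $\rho^{(3)}_{n,m}=N_m$ for every $m$. In each class, almost every run on a single objective attains all the stated values.
\end{theorem}

For example, $\mu$ may be the sum of Lebesgue measure on $\mathcal I$ and Lebesgue measure on $\R^n\times\{I\}$. The conclusions then hold for almost every pair $(x_1,B_1)$, and also for almost every $x_1$ with $B_1=I$. Some exceptional pairs are unavoidable, because from any $x_1$ a suitable $B_1$ points the first search line at $x^\star$.

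\begin{theorem}[Smooth objectives in the plane]\label{thm:plane}
Let $\varphi=(1+\sqrt5)/2$ and $4\le r\le\infty$. Then $\rho^{(r)}_{2,m}=\varphi^m$ for every $m\ge2$. One run on a $C^\infty$ strongly convex objective attains all these values.
\end{theorem}

\subsection{Standard properties of the iteration}
Call $F\in C^2(\R^n)$ \emph{well conditioned} if its Hessian lies everywhere between two fixed positive multiples of $I$. Every run on such an objective is well defined, and $x_{k+1}$ is the only point of the search line at which the gradient is orthogonal to that line.

\begin{lemma}\label{lem:standard}
\begin{itemize}
\item[(i)] Along an admissible run, $B_k$ and $H_k$ are bounded and $e_{k+1}/e_k\to0$.
\item[(ii)] On a well conditioned objective, every run reaches the minimizer or converges to it. On a strictly convex quadratic, every run reaches it within $n$ steps.
\item[(iii)] Let $F_i$ and $F$ be well conditioned with common bounds, let $\nabla F_i\to\nabla F$ locally uniformly, and let $\iota_i\to\iota$ in $\mathcal I$. Then the minimizers converge. The pairs $(x_k,H_k)$ converge for every $k$ such that the limiting run has $g_1,\dots,g_{k-1}\ne0$.
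\end{itemize}
\end{lemma}

\begin{proof}
Quadratic termination is classical \citep[Theorem~6.4]{nw06}. For the rest of (i) and (ii) we recall the argument of \citet{byrd89}. Let $\psi(B)=\operatorname{tr}B-\log\det B>0$, and let $\vartheta_k$ be the angle between $s_k$ and $-g_k$. The trace and determinant formulas for the update, together with $1-t+\log t\le0$, give
\[
\psi(B_{k+1})\le\psi(B_k)+\lambda_k+\log\cos^2\vartheta_k,\qquad
\lambda_k=\frac{\|y_k\|^2}{s_k^\top y_k}-1-\log\frac{s_k^\top y_k}{\|s_k\|^2}.
\]
The $\lambda_k$ are bounded. Hence the geometric means, and so the arithmetic means, of the numbers $\cos^2\vartheta_k$ are bounded away from zero. For large $k$, the line search multiplies $F(x_k)-F(x^\star)$ by at most $1-c\cos^2\vartheta_k$, with $c>0$ fixed. Thus $\sum e_k<\infty$, which proves (ii).

For (i), normalize $\nabla^2F(x^\star)=I$. Then $\|y_k-s_k\|/\|s_k\|$ and $\lambda_k$ are $O(e_k+e_{k+1})$, so they are summable. It follows that $\psi(B_k)$ is bounded and $\vartheta_k\to0$. Projecting $g_{k+1}=g_k+y_k$ onto $s_k^\perp$ gives $\gamma_{k+1}\le\gamma_k\sin\vartheta_k+\|y_k-s_k\|$. Since $s_k^\top y_k=-s_k^\top g_k$, we have $\|s_k\|=O(\gamma_k)$, and so $\gamma_{k+1}=o(\gamma_k)$. Finally, $\gamma_k/e_k\to1$.

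For (iii), the minimizer and each line minimizer are zeros of uniformly strongly monotone maps. They therefore depend continuously on the gradient and on the line. The claim follows from \eqref{eq:update} by induction on $k$.
\end{proof}

\section{Universal Multistep Bound}\label{sec:upper}

\paragraph{Volumes attached to the matrix error.}
We work in coordinates in which the reference Hessian is $I$. Put $E_k=H_k-I$ and
\[
U_j(k)=\sup_{\|z_1\|,\dots,\|z_j\|\le1}\|g_k\wedge E_kz_1\wedge\dots\wedge E_kz_j\|,
\qquad W_j(k)=\sum_{l=0}^j\gamma_k^{\,j-l}U_l(k).
\]
Here the norm of a wedge product is the volume of the parallelepiped spanned by its factors. We have $U_0(k)=W_0(k)=\gamma_k$ and $U_n(k)=0$, so
\begin{equation}\label{eq:close}
W_n(k)=W_0(k)\,W_{n-1}(k).
\end{equation}
The next lemma does not refer to an objective, because we will also apply it to an algebraic model of the iteration.

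\begin{lemma}\label{lem:upper}
Let $m\ge1$ and $\Lambda\ge1$. Suppose that, for $0\le k<m$, we have $g_k\ne0$ and $H_k\succ0$, the vector $s_k$ is a nonzero multiple of $H_kg_k$, $y_k=g_{k+1}-g_k$, $s_k^\top g_{k+1}=0$, \eqref{eq:update} holds, and
\[
\|H_k\|,\ \|H_k^{-1}\|\le\Lambda,\qquad
\|y_k-s_k\|\le\Lambda\gamma_k\|s_k\|,\qquad \Lambda\gamma_k\le\tfrac12 .
\]
Then $\gamma_m\le C\gamma_0^{N_m}$. If $m\ge n-1$, then also $\gamma_m\le C\,W_{n-1}(0)\,\gamma_0^{N_m-1}$. The constant $C$ depends only on $n$, $m$ and $\Lambda$.
\end{lemma}

\begin{proof}
Consider one step, dropping the index $k$ and writing $+$ for $k+1$. Let $u=s/\|s\|$ and $P=I-uu^\top$. From $\frac12\|s\|^2\le s^\top y=-s^\top g$ we get $\|s\|\le2\gamma$. The identity $g_+=Pg+P(y-s)$ and the update \eqref{eq:update} now give
\begin{equation}\label{eq:onestep}
g_+=Pg+O(\gamma^2),\qquad E_+=PEP+O(\gamma).
\end{equation}
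Let $\|z_i\|\le1$. Since $u=\pm(g+Eg)/\|Hg\|$,
\begin{align}
\|Pg\wedge PEPz_1\wedge\dots\wedge PEPz_l\|
&=\|u\wedge g\wedge EPz_1\wedge\dots\wedge EPz_l\|\nonumber\\
&=\frac{\|g\wedge Eg\wedge EPz_1\wedge\dots\wedge EPz_l\|}{\|Hg\|}\le\Lambda U_{l+1}.\label{eq:vol1}
\end{align}
Let $\Pi$ be the orthogonal projector onto $g^\perp$. As $PHg=0$, we have $PH=PH\Pi$. Since $E$ commutes with $H$, it follows that $PEP=(PH)(\Pi E)(H^{-1}P)$. Also
$\gamma\|\Pi Ez_1\wedge\dots\wedge\Pi Ez_l\|=\|g\wedge Ez_1\wedge\dots\wedge Ez_l\|$. Hence
\begin{equation}\label{eq:vol2}
\gamma\,\|PEPz_1\wedge\dots\wedge PEPz_l\|\le\Lambda^{2l}U_l.
\end{equation}
Substitute \eqref{eq:onestep} into the definition of $U_j^+$ and expand by multilinearity. By \eqref{eq:vol1} and \eqref{eq:vol2},
\[
U_j^+\le C\sum_{l=0}^j\gamma^{j-l}(U_{l+1}+\gamma U_l)\le CW_{j+1}.
\]
Because $\gamma_+\le C\gamma$ and $\gamma W_l\le W_{l+1}$, this yields
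\begin{equation}\label{eq:shift}
W_j(k+1)\le C\,W_{j+1}(k)\qquad(0\le j\le n-1).
\end{equation}

Set $\pi_i=1$ for $i<n-1$ and $\pi_i=W_{n-1}(0)/\gamma_0$ for $i\ge n-1$. All $\pi_i$ are at most $C$. We claim that
\[
W_j(k)\le C\pi_{k+j}\,\gamma_0^{N_{k+j}}\qquad(0\le j\le n-1,\ 0\le k\le m).
\]
This is clear for $k=0$. For $j<n-1$, the induction step is \eqref{eq:shift}. For $j=n-1$, it follows from \eqref{eq:shift}, \eqref{eq:close} and $N_k+N_{k+n-1}=N_{k+n}$. Now take $j=0$ and $k=m$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(a).}
Normalize $\nabla^2F(x^\star)=I$. For $m\le n-1$ the claim is superlinear convergence. For larger $m$, Lemma~\ref{lem:standard}(i) and the Lipschitz continuity of the Hessian near $x^\star$ show that Lemma~\ref{lem:upper} applies, with one $\Lambda$, starting from every large index $k$. It remains to prove $W_{n-1}(k)=o(\gamma_k)$.

The terms of $W_{n-1}(k)$ other than $U_{n-1}(k)$ are $O(\gamma_k^2)$. Let $u=s_{k-1}/\|s_{k-1}\|$, and let $\Pi$ project onto $g_k^\perp$. Then $u\perp g_k$, and $E_ku=O(\gamma_{k-1})$ by \eqref{eq:onestep}. Thus
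\[
\Pi E_k=(\Pi-uu^\top)E_k+O(\gamma_{k-1}),
\]
and the first matrix on the right is bounded and has rank at most $n-2$. Therefore $U_{n-1}(k)=O(\gamma_k\gamma_{k-1})=o(\gamma_k)$. \qed

\section{Methodology for Almost-Everywhere Attainment}\label{sec:construction}

If an objective is quadratic near its minimizer, all its runs terminate. We modify such an objective in a ball so small that most runs notice the change only on their last step. These runs then miss the new minimizer by a distance of order $\eps$ and continue with errors of orders $\eps^{N_1},\dots,\eps^{N_M}$. Repeating the modification produces the objective.

The difficulty is that one modification must serve almost all runs. We first find one finite orbit with the required errors. An algebraic argument then shows that the same errors occur for almost all parameters.

\subsection{Exact cyclic transitions}

\begin{lemma}\label{lem:orbit}
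Fix $M\ge n-1$. For $0<\eps\le1$, put $t_k=\eps^{N_k}$. There are vectors $g_k$ and matrices $H_k\succ0$, $0\le k\le M$, with
\[
C^{-1}t_k\le\|g_k\|\le Ct_k,\qquad \|H_k\|,\ \|H_k^{-1}\|\le C,
\]
such that for $k<M$ the vectors $s_k=-H_kg_k$ and $y_k=g_{k+1}-g_k$ satisfy $s_k^\top g_{k+1}=0$, \eqref{eq:update} and $\|y_k-s_k\|\le Ct_k^2$. The constant $C$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
Let $\beta_k=t_{k+1}/t_k\le1$ for $0\le k<M$, and $\beta_k=0$ for $k\ge M$. Let $f_i$ denote the standard basis vectors, indexed modulo $n$. Set $v_i=f_i$ for $i\ge M+1-n$, and define $v_{M-n},\dots,v_{1-n}$ backwards so that
\begin{equation}\label{eq:cyclic}
v_{k+1}=v_{k+1-n}+\beta_kv_k\qquad(k\ge0).
\end{equation}
The $v_i$ are bounded uniformly in $\eps$, and any $n$ consecutive ones have determinant $\pm1$. They therefore form bases with uniformly bounded inverses.

For $j\ge n-1$ we have $\beta_j\le\eps^{N_{j+1}-N_j}=\eps^{N_{j+1-n}}$. Thus $\|v_i-v_{i+n}\|\le C\eps^{N_i}$ for $i\ge0$. Since $N_i$ is nondecreasing and only finitely many of these differences are nonzero,
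\begin{equation}\label{eq:frame}
\|v_i-f_i\|\le C\eps^{N_i}\qquad(i\ge0).
\end{equation}

Define $H_k$ and $g_k$ by
\[
H_k=\sum_{i=k+1-n}^kv_iv_i^\top,\qquad
v_k^\top g_k=t_k,\qquad v_i^\top g_k=0\quad(k+1-n\le i<k).
\]
The bounds on $g_k$ and $H_k$ follow. Also $s_k=-t_kv_k$, which is orthogonal to $g_{k+1}$. By \eqref{eq:cyclic},
\begin{equation}\label{eq:yv}
v_{k+1-n}^\top y_k=t_{k+1},\qquad
v_i^\top y_k=0\quad(k+1-n<i<k),\qquad v_k^\top y_k=-t_k.
\end{equation}
Hence $s_k^\top y_k=t_k^2$ and $V_k=I+v_ky_k^\top/t_k$. This matrix sends $v_{k+1-n}$ to $v_{k+1}$, fixes the intermediate $v_i$, and sends $v_k$ to zero. The last term of \eqref{eq:update} equals $v_kv_k^\top$. So \eqref{eq:update} holds.

Finally, \eqref{eq:cyclic} and \eqref{eq:yv} show successively that $y_k$ is orthogonal to $v_{k+1},\dots,v_{k+n-1}$. For $0\le i\le n-1$, \eqref{eq:frame} then gives
\[
v_{k+i}^\top(y_k-s_k)=t_k\,(v_{k+i}^\top v_k-f_{k+i}^\top f_k)=O(t_k^2).
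\]
Therefore $\|y_k-s_k\|\le Ct_k^2$.
\end{proof}

\subsection{From one orbit to almost all parameters}

\paragraph{A rational model.}
Keep $M\ge n-1$ fixed, and consider parameters
\[
\theta=(A,H,\xi,b)\in\Theta:=\Spp\times\Spp\times(\R^n\setminus\{0\})\times(\R^n)^{M+1},
\qquad b=(b_0,\dots,b_M).
\]
The model describes a run whose gradient at the $k$th point $z_k$ is $Az_k+w_k$, where $w_k=\eps^{2N_k}b_k$. Put $\Delta_k=w_{k+1}-w_k$. Starting from $g_0=\eps\xi$ and $H_0=H$, define for $0\le k<M$
\begin{equation}\label{eq:model}
s_k=-\frac{(g_k+\Delta_k)^\top H_kg_k}{g_k^\top H_kAH_kg_k}\,H_kg_k,\qquad
y_k=As_k+\Delta_k,\qquad g_{k+1}=g_k+y_k,
\end{equation}
and define $H_{k+1}$ by \eqref{eq:update}. Here $s_k$ is the unique multiple of $H_kg_k$ for which $g_{k+1}\perp H_kg_k$.

Call $\theta$ \emph{regular} if it has a neighborhood $\mathcal U$ such that, for some $\eps_0>0$:
\begin{itemize}
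\item the recursion is defined on $(0,\eps_0)\times\mathcal U$, with all $s_k^\top y_k>0$;
\item each $\hat g_k:=\eps^{-N_k}g_k$, $0\le k\le M$, extends to a continuous function without zeros on $[0,\eps_0)\times\mathcal U$.
\end{itemize}
The regular parameters form an open set.

\begin{lemma}\label{lem:generic}
For every $H\succ0$ and every $\xi\ne0$, the parameter $(A,H,\xi,b)$ is regular for Lebesgue-almost every $(A,b)$.
\end{lemma}

\begin{proof}
\emph{A base point.} Take the orbit of Lemma~\ref{lem:orbit} and set
\[
A=I,\qquad H=H_0,\qquad \xi=g_0/\eps,\qquad b_k=-\eps^{-2N_k}\sum_{i=k}^{M-1}(y_i-s_i).
\]
For this parameter $\theta(\eps)$ we have $\Delta_k=y_k-s_k$, so the model reproduces the orbit. The bounds of Lemma~\ref{lem:orbit} keep $\theta(\eps)$ in a compact subset of $\Theta$. Choose $\eps_i\downarrow0$ with $\theta(\eps_i)\to\theta^*\in\Theta$.

\emph{Rationality at the base point.} Let $\mathcal R$ be the ring of quotients of polynomials in $(\eps,\theta)$ whose denominators do not vanish at $(0,\theta^*)$. We show by induction that $\hat g_k$ and $H_k$ have entries in $\mathcal R$, with $\hat g_k(0,\theta^*)\ne0$ and $H_k(0,\theta^*)\succ0$. The case $k=0$ is immediate. Assume the claim up to an index $k<M$.

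Write $\hat s_k,\hat y_k,\hat\Delta_k$ for $s_k,y_k,\Delta_k$ divided by $\eps^{N_k}$. The first two formulas of \eqref{eq:model} and the update \eqref{eq:update} hold for the hatted vectors. Moreover
\[
\hat\Delta_k=\eps^{2N_{k+1}-N_k}b_{k+1}-\eps^{N_k}b_k
\]
is a polynomial divisible by $\eps^{N_k}$. At $(0,\theta^*)$, the two denominators that occur are $\hat g_k^\top H_kAH_k\hat g_k>0$ and $\hat s_k^\top A\hat s_k>0$. So $\hat s_k$, $\hat y_k$ and $H_{k+1}$ have entries in $\mathcal R$, with $\hat s_k(0,\theta^*)\ne0$ and $H_{k+1}(0,\theta^*)\succ0$. It remains to treat
\[
\hat g_{k+1}=\eps^{-d}(\hat g_k+\hat y_k),\qquad d=N_{k+1}-N_k.
\]

Fix any $\theta$ near $\theta^*$ and let $\eps\downarrow0$. For $j\le k$, both $\|g_j\|$ and $\|s_j\|$ have exact order $\eps^{N_j}$, the matrices $H_j^{\pm1}$ are bounded, and $\|y_j-As_j\|=O(\eps^{2N_j})$. After the linear change of variables that turns $A$ into $I$, Lemma~\ref{lem:upper} gives $g_{k+1}=O(\eps^{N_{k+1}})$. That is, $\hat g_k+\hat y_k=O(\eps^d)$.

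In the numerator of each entry of $\hat g_k+\hat y_k$, the coefficients of $1,\eps,\dots,\eps^{d-1}$ are thus polynomials in $\theta$ that vanish on an open set. They vanish identically, so $\hat g_{k+1}$ has entries in $\mathcal R$. Along $(\eps_i,\theta(\eps_i))$ its norm is at least $C^{-1}$, by Lemma~\ref{lem:orbit}. Hence $\hat g_{k+1}(0,\theta^*)\ne0$, and the induction is complete.

\emph{Almost every $\theta$ is regular.} A nonzero polynomial vanishes only on a null set. So for almost every $\theta\in\Theta$, none of the finitely many denominators above and none of the vectors $\hat g_k$ vanishes at $(0,\theta)$. At such a point, induction on $k$ shows as before that $H_k\succ0$ and that the two denominators of the hatted recursion are positive. Near $(0,\theta)$ the recursion is therefore defined and agrees with the rational functions just found. Thus $\theta$ is regular.

\emph{Every pair $(H,\xi)$.} For invertible $S$ and $\lambda>0$, regularity is preserved by the maps
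\[
\theta\mapsto(S^\top AS,\ S^{-1}HS^{-\top},\ S^\top\xi,\ (S^\top b_k)_k),\qquad
\theta\mapsto(A,\ H,\ \lambda\xi,\ (\lambda^{2N_k}b_k)_k).
\]
The first is a change of variables. The second is undone by replacing $\eps$ with $\eps/\lambda$. Together these maps act transitively on the pairs $(H,\xi)$, and they act on $(A,b)$ by linear isomorphisms. By Fubini's theorem the lemma holds for at least one pair $(H,\xi)$. Hence it holds for all.
\end{proof}

\subsection{Smooth modification with a uniform Hessian bound}

Fix $\mu\ne0$, $\delta$ and $\omega$ as in Theorem~\ref{thm:main}. Let $\PP$ be a probability measure with the same null sets as $\mu$. Write $\|\cdot\|_{C^r}$ for the largest supremum norm of a derivative of order at most $r$.

Let $\mathcal Q$ be the set of $G\in C^\infty(\R^n)$ such that $\sup\|\nabla^2G-I\|<\delta$, the function $G-\frac12\|x\|^2$ has compact support in the open ball $B(0,\delta)$, and $G$ is quadratic near its minimizer $c$. Necessarily $c\in B(0,\delta)$.

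Every run on $G\in\mathcal Q$ terminates. Indeed, by Lemma~\ref{lem:standard}(ii), an infinite run would eventually stay in a ball where $G$ is quadratic. It would then be an infinite run on that quadratic, which is impossible. Let $K_G(\iota)$ be the first index $K$ with $x_K=c$. By Lemma~\ref{lem:standard}(iii), this index and the iterates and matrices up to it are Borel functions of $\iota$.

Say that a run is \emph{$(M,\eta)$-slow at $k$} if none of $x_1,\dots,x_{k+M}$ is the minimizer, $e_k<\eta$, and
\[
e_{k+m}>\omega(e_k)\,e_k^{N_m}\qquad(1\le m\le M).
\]

\begin{proposition}\label{prop:modify}
Let $G\in\mathcal Q$ have minimizer $c$, and let $\eta>0$. Assume one of the following:
\[
\text{\rm(S)}\quad M=n-1\text{ and }3\le r<\infty;\qquad\qquad
\text{\rm(T)}\quad M\ge n\text{ and }r=3.
\]
There are $G'\in\mathcal Q$ and a Borel set $\Omega\subset\mathcal I$ such that
\[
\|G'-G\|_{C^r}<\eta,\qquad \operatorname{supp}(G'-G)\subset B(c,\eta),\qquad\PP(\Omega)>1-\eta,
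\]
and the run on $G'$ from each $\iota\in\Omega$ is $(M,\eta)$-slow at $K_G(\iota)$. In case {\rm(S)}, also $K_{G'}=K_G+n$ on $\Omega$.
\end{proposition}

\begin{proof}
Decrease $\eta$ so that $\sup\|\nabla^2G-I\|+\eta<\delta$. For the run on $G$ from $\iota$, write $K=K_G(\iota)$ and $\bar H=H_K$. If $K>1$, let $u=s_{K-1}$ be its last step.

\paragraph{Choice of the ball.}
Let $A_0=\nabla^2G(c)$. Choose $R_0\in(0,\eta)$ so that the closed ball $\bar B(c,R_0)$ lies in $B(0,\delta)$, $G$ is quadratic on it, and the event
\[
\Omega_1=\{\iota:\ x_1,\dots,x_{K-1}\notin\bar B(c,R_0)\}
\]
has probability greater than $1-\eta/2$. This is possible because these events increase to $\mathcal I$ as $R_0\downarrow0$. Fix a smooth cutoff $\chi$ supported in $B(c,R_0)$ and equal to one on $B(c,R_0/2)$. Let $\mathcal A\subset\Spp$ be an open neighborhood of $A_0$ such that, for $A\in\mathcal A$,
\[
\bigl\|\tfrac12\chi(x)(x-c)^\top(A-A_0)(x-c)\bigr\|_{C^r}<\eta/3.
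\]

\paragraph{Parameters that serve almost every run.}
For $A\in\mathcal A$ and $a\in\R^n$, put
\[
\zeta_0=-a+\frac{u^\top Aa}{u^\top Au}\,u\quad\text{if }K>1,\qquad
\zeta_0=-a\quad\text{if }K=1,\qquad \xi=A\zeta_0.
\]
If $K>1$, the point $\zeta_0$ minimizes $\frac12z^\top Az$ on the line $-a+\R u$. For fixed $\iota$ and $A$, the map $a\mapsto\xi$ is linear and onto a nonzero subspace $\mathcal V$ that does not depend on $A$. Namely, $\mathcal V=u^\perp$ if $K>1$, and $\mathcal V=\R^n$ if $K=1$.

Let $\zeta_0,\dots,\zeta_{n-1}$ be the BFGS iterates on $\frac12z^\top Az$ from the point $\zeta_0$ and inverse matrix $\bar H$. After termination, set them equal to zero. For a polynomial $p$ on $\R^n$ of degree at most $2n-1$, and vectors $b_n,\dots,b_M$, define
\[
\theta_\iota=\bigl(A,\ \bar H,\ \xi,\ (\nabla p(\zeta_0),\dots,\nabla p(\zeta_{n-1}),b_n,\dots,b_M)\bigr).
\]
We claim that, for each $\iota$, the parameter $\theta_\iota$ is regular for almost every $(A,a,p,b_n,\dots,b_M)$.

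Apply Lemma~\ref{lem:generic} to each $\xi\in\mathcal V\setminus\{0\}$, use Fubini's theorem, and pull back by the surjection $a\mapsto\xi$. We find that almost every $(A,a)$ has the following property: $\xi\neq0$, and $(A,\bar H,\xi,b)$ is regular for almost every $b$. Fix such a pair $(A,a)$.

Since $N_0=\dots=N_{n-1}=1$, the first $n-1$ steps of the hatted recursion at $\eps=0$ are BFGS steps on the quadratic. So $A\zeta_k=\hat g_k(0,\theta)\ne0$ for $k<n$, where $\theta$ is any of these regular parameters. The quadratic decreases strictly along $\zeta_0,\dots,\zeta_{n-1}$, so these points are distinct. The linear map $p\mapsto(\nabla p(\zeta_k))_{k<n}$ is then onto. Indeed, the polynomial
\[
w^\top(z-\zeta_k)\prod_{i<n,\ i\ne k}\frac{\|z-\zeta_i\|^2}{\|\zeta_k-\zeta_i\|^2}
\]
has gradient $w$ at $\zeta_k$ and gradient zero at the other points. Preimages of null sets under a linear surjection are null, and the claim follows.

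The regular set is open and all the maps involved are Borel. By Fubini's theorem again, we can fix \emph{one} tuple $(A,a,p,b_n,\dots,b_M)$ for which $\theta_\iota$ is regular for $\PP$-almost every $\iota$. For these $\iota$, put $\zeta_k=A^{-1}\hat g_k(0,\theta_\iota)\ne0$ also for $n\le k\le M$. Choose $R>1$ so large that
\[
\Omega_2=\{\iota\in\Omega_1:\ \theta_\iota\text{ is regular and }R^{-1}<\|\zeta_k\|<R\text{ for }0\le k\le M\}
\]
has probability greater than $1-\eta$.

\paragraph{The modified objective.}
In case (S), set $\Psi_\eps=0$ and $L=1$. In case (T), take a smooth function $\kappa$ with compact support in $\R^n\setminus\{0\}$, equal to one for $R^{-1}\le\|z\|\le R$, and set
\[
\Psi_\eps(z)=\eps^3\kappa(z/\eps)\,p(z/\eps)+\sum_{k=n}^M\eps^{2N_k}\kappa(z/\eps^{N_k})\,b_k^\top z.
\]
Since $1<N_n<\dots<N_M$, the summands have disjoint supports for small $\eps$. These supports avoid the origin and shrink to it. Each summand has the form $t^3f(z/t)$, with $t\le\eps$ and $f$ a fixed compactly supported smooth function. Hence
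\[
\sup\|\nabla\Psi_\eps\|=O(\eps^2),\qquad\|\Psi_\eps\|_{C^2}=O(\eps),\qquad\sup\|D^3\Psi_\eps\|\le C_1,
\]
with $C_1$ independent of $\eps$. In this case fix $L>3C_1/\eta$.

In both cases, put $c_\eps=c+L\eps a$ and
\[
G_\eps(x)=G(x)+\chi(x)\Bigl[\tfrac12(x-c)^\top(A-A_0)(x-c)-L\eps\,a^\top A(x-c)\Bigr]
+L^2\,\Psi_\eps\Bigl(\frac{x-c_\eps}{L}\Bigr).
\]
The last term vanishes in case (S). In case (T), its third derivative is at most $C_1/L<\eta/3$. So for small $\eps$ we have $\|G_\eps-G\|_{C^r}<\eta$, and the difference is supported in $B(c,R_0)$. Whenever $c_\eps+Lz\in B(c,R_0/2)$,
\begin{equation}\label{eq:localgrad}
L^{-1}\nabla G_\eps(c_\eps+Lz)=Az+\nabla\Psi_\eps(z).
\end{equation}
Thus $c_\eps$ is the minimizer of $G_\eps$, the function is quadratic near it, and $G_\eps\in\mathcal Q$.

\paragraph{The first $n$ new points.}
Fix $\iota\in\Omega_2$, and consider the run on $G_\eps$ as $\eps\downarrow0$. The gradients at $x_1,\dots,x_{K-1}$ are unchanged. Line minimizers are characterized by orthogonality, so these points and their matrices are the same as for $G$. If $K>1$, the next search line is still $c+\R u$.

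Write $z_k=(x_{K+k}-c_\eps)/L$ for the subsequent points of the new run. The functions $\zeta\mapsto(L\eps)^{-2}G_\eps(c_\eps+L\eps\zeta)$ are well conditioned with common bounds. By \eqref{eq:localgrad}, their gradients converge locally uniformly to $A\zeta$. In the variable $\zeta$, the point $c$ is $-a$, and the line $c+\R u$ is $-a+\R u$. Hence $z_0/\eps\to\zeta_0$. In particular $x_K\to c$, $g_K\to0$ and $H_K\to\bar H$. Lemma~\ref{lem:standard}(iii) now gives
\begin{equation}\label{eq:limit}
\eps^{-N_k}z_k\longrightarrow\zeta_k
\end{equation}
for $0\le k\le n-1$.

In case (S), these $n$ points lie in a ball where $G_\eps$ is quadratic, and none of them is $c_\eps$. Quadratic termination gives $K_{G_\eps}(\iota)=K+n$ for small $\eps$.

\paragraph{Realization of the model in case (T).}
Set
\[
\theta^\eps=\bigl(A,\ H_K,\ g_K/(L\eps),\ (\nabla p(z_0/\eps),\dots,\nabla p(z_{n-1}/\eps),b_n,\dots,b_M)\bigr).
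\]
Then $\theta^\eps\to\theta_\iota$, so the model \eqref{eq:model} is defined at $(\eps,\theta^\eps)$ for small $\eps$. Denote its gradients by $\tilde g_k$, and put $\tilde z_k=A^{-1}(\tilde g_k-w_k)$. By regularity, $\eps^{-N_k}\tilde z_k\to\zeta_k$ for all $k\le M$. Since $R^{-1}<\|\zeta_k\|<R$, for small $\eps$ we have
\begin{equation}\label{eq:match}
\nabla\Psi_\eps(z_k)=w_k\quad(0\le k<n),\qquad
\nabla\Psi_\eps(\tilde z_k)=w_k\quad(n\le k\le M).
\end{equation}

We show by induction that $\tilde z_k=z_k$, that $\tilde g_k=g_{K+k}/L$, and that the matrices agree. This holds for $k=0$ by \eqref{eq:localgrad} and \eqref{eq:match}. If it holds for $k$, the two search lines coincide. By \eqref{eq:model}, $\tilde z_{k+1}$ is the unique point $z$ of this line at which $Az+w_{k+1}$ is orthogonal to the line.

If $k+1<n$, then $z_{k+1}$ has this property, by \eqref{eq:localgrad} and \eqref{eq:match}. If $k+1\ge n$, the same equations show that the true gradient at $\tilde z_{k+1}$ is orthogonal to the line. In either case $\tilde z_{k+1}=z_{k+1}$, and the gradients and updated matrices agree. So \eqref{eq:limit} holds for all $k\le M$.

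\paragraph{Slowness with high probability.}
In both cases, \eqref{eq:limit} gives $e_K\to0$ and
\[
\frac{e_{K+m}}{e_K^{N_m}}\longrightarrow L^{1-N_m}\frac{\|\zeta_m\|}{\|\zeta_0\|^{N_m}}>0\qquad(1\le m\le M),
\]
whereas $\omega(e_K)\to0$. So every $\iota\in\Omega_2$ has the required properties once $\eps$ is small enough, depending on $\iota$. Apply Fatou's lemma along a sequence $\eps\downarrow0$. For some small $\eps$, the Borel set $\Omega$ of initial pairs with these properties has probability greater than $1-\eta$. Take $G'=G_\eps$.
\end{proof}

\subsection{One objective for almost every run}

\paragraph{Proof of Theorem~\ref{thm:main}(b) and (c).}
For $j\ge1$, take $(M_j,r_j)=(n-1,j+2)$ for part (b), and $(M_j,r_j)=(n+j,3)$ for part (c). Start with $G_1=\frac12\|x\|^2$ and $\eta_1=\frac12$. Given $G_j\in\mathcal Q$ and $\eta_j$, apply Proposition~\ref{prop:modify} with $(M_j,r_j,\eta_j)$ to obtain $G_{j+1}$. Write $K_j=K_{G_j}$.

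There is $\nu_j>0$ such that every $F\in C^2$ with $\|F-G_{j+1}\|_{C^2}\le\nu_j$ satisfies the Hessian bound in \eqref{eq:global} and
\begin{equation}\label{eq:stable}
\PP\{\iota:\text{ the run on $F$ is $(M_j,\eta_j)$-slow at }K_j(\iota)\}>1-\eta_j.
\end{equation}
To see this, let $F_i\to G_{j+1}$ in $C^2$. Slowness at a given index is a finite set of strict inequalities, and $\omega$ is continuous. By Lemma~\ref{lem:standard}(iii), a run that is slow on $G_{j+1}$ is slow on $F_i$, at the same index, for all large $i$. Fatou's lemma shows that \eqref{eq:stable} holds for all large $i$. As the sequence was arbitrary, $\nu_j$ exists. Set $\eta_{j+1}=\frac12\min\{\eta_j,\nu_j\}$ and continue.

The sequence $G_j$ converges to a function $F$, in every $C^r$ norm for (b) and in $C^3$ for (c). Since $\sum_{i>j}\eta_i\le\nu_j$, the limit satisfies \eqref{eq:global}, and it satisfies \eqref{eq:stable} for every $j$. The minimizers of $G_j$ converge to the minimizer $x^\star$ of $F$, so the supports of $G_{j+1}-G_j$ shrink to $x^\star$. Near any other point the sequence is eventually constant, and $F$ is $C^\infty$ there.

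We have $\sum\eta_j<\infty$. By the Borel--Cantelli lemma, for almost every $\iota$ the run on $F$ is $(M_j,\eta_j)$-slow at $K_j(\iota)$ for all large $j$. In particular $0<e_{K_j}<\eta_j$. Hence the run is infinite and $K_j\to\infty$. It is admissible by Lemma~\ref{lem:standard}(ii). For (c) we have $M_j\to\infty$, which gives the claim. For (b), the Borel--Cantelli lemma also gives $K_{j+1}=K_j+n$ for all large $j$, almost surely. This proves (b).

\paragraph{Q-orders of the full runs.}
Part (a) gives $q_m\ge N_m$ for every admissible run, and $N_m\ge2$ for $m\ge n$. Now choose $\omega(t)=1/\log(2+1/t)$, so that $\log\omega(t)/\log t\to0$ as $t\downarrow0$. Then almost every run in (b) has $q_1=\dots=q_{n-1}=1$, and almost every run in (c) has $q_m=N_m$ for all $m$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Smooth Objectives in the Plane}

We prove Theorem~\ref{thm:plane}. Let $n=2$ and $F\in C^4$, and normalize $x^\star=0$ and $\nabla^2F(0)=I$. Let $T=D^3F(0)$, let $J$ be the rotation by $\pi/2$, and put $u_k=s_k/\|s_k\|$. Let $h_k$ be the sine of the angle between $s_k$ and $y_k$. We write $\asymp$ for equality up to factors bounded above and away from zero.

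\paragraph{Two planar relations.}
The secant equation $H_{k+1}y_k=s_k$ and $s_k^\top g_{k+1}=0$ give $y_k\perp s_{k+1}$. So $|u_k^\top u_{k+1}|=h_k$. Since $g_{k+1}$ is parallel to $Ju_k$, its component along $Ju_{k+1}$ has length $\gamma_{k+1}h_k$. Projecting $g_{k+2}=g_{k+1}+y_{k+1}$ onto $Ju_{k+1}$ yields
\begin{equation}\label{eq:p1}
|\gamma_{k+2}-\gamma_{k+1}h_k|\le\|y_{k+1}\|\,h_{k+1}.
\end{equation}
Taylor's formula gives
\[
y_k=s_k+T(s_k,\,x_{k+1}-\tfrac12s_k,\,\cdot)+O(\gamma_k^2\|s_k\|),\qquad
x_{k+1}=\pm\gamma_{k+1}Ju_k+O(\gamma_k^2).
\]
Therefore
\begin{equation}\label{eq:p2}
h_k=\Bigl|\tfrac12\|s_k\|\,T(u_k,u_k,Ju_k)\pm\gamma_{k+1}T(u_k,Ju_k,Ju_k)\Bigr|+O(\gamma_k^2).
\end{equation}
In particular, $h_k=O(\gamma_k)$ and $u_{k+1}=\pm Ju_k+O(\gamma_k)$.

\paragraph{Lower bound.}
Along an admissible run, $\gamma_{k+1}/\gamma_k\to0$. So $\|s_k\|/\gamma_k\to1$, $\|y_k\|/\gamma_k\to1$ and $\sum_{j\ge k}\gamma_j=O(\gamma_k)$. Hence there are unit vectors $\bar u_k$ with $\bar u_{k+2}=\bar u_k\perp\bar u_{k+1}$ and $u_k=\pm\bar u_k+O(\gamma_k)$. Put $\tau_k=|T(\bar u_k,\bar u_k,\bar u_{k+1})|$, a sequence of period two. Then
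\[
h_k=\bigl|\tfrac12\tau_k\|s_k\|\pm\tau_{k+1}\gamma_{k+1}\bigr|+O(\gamma_k^2).
\]
On a parity class where $\tau_k\ne0$, we get $h_k\asymp\gamma_k$ and $h_{k+1}=o(h_k)$. So \eqref{eq:p1} gives
\begin{equation}\label{eq:p3}
\gamma_{k+2}\asymp\gamma_{k+1}\gamma_k
\end{equation}
on that class. Let $\ell_k=-\log\gamma_k$. There are three cases.

\emph{Both values of $\tau_k$ are nonzero.} Then $\ell_{k+2}=\ell_{k+1}+\ell_k+O(1)$. The differences $D_k=\ell_{k+1}-\varphi\ell_k$ satisfy $D_{k+1}=-D_k/\varphi+O(1)$, so they are bounded. Thus $\ell_{k+1}/\ell_k\to\varphi$, and $q_m=\varphi^m$ for all $m$.

\emph{Both values vanish.} Then $h_k=O(\gamma_k^2)$, and \eqref{eq:p1} gives $\gamma_{k+2}=O(\gamma_{k+1}\gamma_k^2)$. Thus $q_2\ge3$ and $q_3\ge5$.

\emph{Exactly one value vanishes.} Let $k$ range over the class with $\tau_k=0$, and put $\tau=\tau_{k+1}>0$. By \eqref{eq:p3}, $\gamma_{k+1}\asymp\gamma_k\gamma_{k-1}$, so $\gamma_k^2=o(\gamma_{k+1})$. It follows that
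\[
h_k=(\tau+o(1))\gamma_{k+1},\qquad h_{k+1}=(\tfrac12\tau+o(1))\gamma_{k+1}.
\]
Now \eqref{eq:p1} gives $\gamma_{k+2}\asymp\gamma_{k+1}^2$, and \eqref{eq:p3} gives $\gamma_{k+3}\asymp\gamma_{k+1}^3$. The ratios of consecutive $\ell_j$ therefore tend alternately to $2$ and $3/2$. Thus $q_2=3$ and $q_3=9/2$.

We have $\varphi^2<3$, $\varphi^3<9/2$ and $q_{m+m'}\ge q_mq_{m'}$. Every $m\ge2$ is a sum of twos and threes, so $q_m\ge\varphi^m$ in all three cases.

\paragraph{Attainment.}
It suffices to find an infinite run of the first type. Using a cutoff of small radius, take a well conditioned $F\in C^\infty(\R^2)$ that equals
\[
\tfrac12(X^2+Y^2)+\tfrac12(X^2Y+XY^2)
\]
near the origin, where $(X,Y)$ are the coordinates. Then $T(f_1,f_1,f_2)=T(f_1,f_2,f_2)=1$ for the standard basis $f_1,f_2$. Start at $x_1=\eps(10,1)$ with $\eps$ small. Since $g_1^\top f_1>0$, we can choose $B_1\succ0$ with $B_1f_1=g_1$. The first search line is then horizontal, so $\|s_1\|=(10+o(1))\eps$ and $\gamma_2=(1+o(1))\eps$.

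Descent gives $\gamma_j=O(\gamma_k)$ for $j\ge k$, and in particular $\gamma_k=O(\eps)$. For all steps that are performed, \eqref{eq:p1} and \eqref{eq:p2} hold with constants independent of $k$ and $\eps$. They give $\gamma_{k+1}=O(\eps\gamma_k)$ for $k\ge2$. Hence $\sum\gamma_k=O(\eps)$, and the $u_k$ stay within $O(\eps)$ of alternating coordinate axes. Also, $\|s_k\|$ and $\|y_k\|$ equal $(1+O(\eps))\gamma_k$ for $k\ge2$. By \eqref{eq:p2},
\[
h_1\ge(4-o(1))\eps,\qquad h_k=(\tfrac12+O(\eps))\gamma_k\quad(k\ge2).
\]
For small $\eps$, the right side of \eqref{eq:p1} is thus at most $\frac12\gamma_{k+1}h_k$. So $\gamma_{k+1}>0$ implies $\gamma_{k+2}>0$, and the run is infinite. Its limiting directions are within $O(\eps)$ of the axes, so both values of $\tau_k$ are nonzero. \qed

\section{Comparison with Prior Results}

\paragraph{Statements.}
Take $\mu$ to be Lebesgue measure in Theorem~\ref{thm:main}(b). An affine change of variables makes $x^\star=0$ and $\nabla^2F(0)=I$, and it preserves null sets and Q-orders. Keeping one run and only $m=1$ then gives Theorem~1 of \citet{miao26}. The controls \eqref{eq:global} follow those of \citet{liu26}. Their single run has $B_1=I$ and $\nabla^2F(x^\star)=I$ together, whereas our almost-everywhere statement provides either normalization separately. As they observe, the equivalence of \citet{dixon72} carries such examples to the convex Broyden class, including DFP.

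We claim no novelty for Theorem~\ref{thm:main}(a) when $m\le n$ or $n=2$; see \citet{burmeister73}, \citet{ritter80} and \citet{powell84}. The recurrence for $N_m$ is the one suggested by the product estimate $e_{k+n}=O(e_{k+n-1}e_k)$, which Ritter obtained under an additional hypothesis. \citet{kumada27} prove an analogue for a modified method that selects its own curvature pairs. For standard BFGS the product estimate can fail \citep{xu26}. Section~\ref{sec:upper} shows that the multistep exponents it predicts are nevertheless valid.

\paragraph{Methods.}
Following a nearly terminating step by a slow one is the mechanism of \citet{liu26} and \citet{miao26}. These papers and \citet{xu26} also realize gradients by disjointly supported corrections. Lemma~\ref{lem:orbit} uses the conjugate-direction form of the update \citep{powell87}. Lemma~\ref{lem:upper} is in the spirit of the analyses of Broyden-type methods without independence assumptions by \citet{gay79} and \citet{griewank06}. The passage to almost every run, in Lemma~\ref{lem:generic} and Proposition~\ref{prop:modify}, has no counterpart in the earlier constructions.

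\section{Conclusion}

On a nearly quadratic $C^\infty$ objective, almost every exact-line-search BFGS run can have Q-order one, with $n-1$ slow steps in every $n$. For $C^3$ objectives the least $m$-step order is $N_m$, and almost every run on one objective attains all these values. For $C^\infty$ objectives the least order is now known when $m\le n-1$, and for all $m$ when $n=2$. When $n\ge3$ and $m\ge n$, we have proved only $\rho^{(\infty)}_{n,m}\ge N_m$, and the exact smooth value remains open.

\section*{AI Use Statement}
This manuscript and its proofs were produced by an AI system. No numerical or formal verification was used.

\end{document}
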